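# Event-Triggered Adaptive Cooperative Output Regulation over Directed Graphs: A Gain-Ratio Condition and Finite-Time Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the event-triggered adaptive regulator of Qian and Liu extends from undirected to directed graphs. The agents are uncertain minimum-phase linear systems of relative degree one, and the graph is rooted at an unknown neutrally stable exosystem. The answer depends on the ratio $\rho=|Q|\sqrt{\gamma/\delta}/b$, where $\gamma,\delta$ are the adaptation gains, $Q$ is the input vector of the internal model, and $b$ is the high-frequency gain of the agent. Let $\lambda_1$ be the least real part of an eigenvalue of the grounded Laplacian. If $\sqrt2\rho<\lambda_1$ for every agent, then all solutions exist for all time, Zeno behavior is absent, and the tracking error vanishes in mean square. No gain condition is needed if every strongly connected component is undirected. Conversely, for agents with common $b,\gamma,\delta$ and any sufficiently large $\rho$, we construct an unweighted directed graph with $\lambda_1=1$ on which some initial state of the agents and controllers leads to a finite escape time. Over weighted directed graphs, the condition is therefore optimal up to a constant factor.

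## 1. Introduction

In cooperative output regulation, a multi-agent system (MAS) must track a reference and reject disturbances that are generated by an exosystem. An exosystem with unknown frequencies can be treated by an adaptive internal model [1], an idea carried over to MASs in [2]. Event-triggered control (ETC) was applied to uncertain linear MASs with a known exosystem in [3]. Qian and Liu [4] combined an adaptive internal model, an adaptive feedback gain and a dynamic triggering mechanism of the type introduced in [5]. Their strategy is tuned without knowledge of the graph or of bounds on the uncertainties. It assumes that the graph among the agents is undirected, and [4, Remark 2] leaves the directed case unresolved.

The difficulty with directed graphs is well known: the gradient of the natural Lyapunov function cannot be computed locally [6]. The usual response is to change the controller. Leakage terms are added in [7], state-dependent multipliers are attached to the adaptive gains in [8], distributed observers are used in [9], and the gradient law is replaced in [6]. These works do not decide whether the unmodified strategy fails or only its proof does. The closest negative result that we know is that linear saddle-point dynamics with fixed gains can be unstable on a directed graph [10]. That result does not settle the matter either, because the feedback gain of [4] keeps increasing for as long as the error persists.

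This paper studies the strategy of [4], without modification, on directed graphs. The contributions are as follows.

First, the strategy is shown to regulate in mean square, from every initial condition, if each strongly connected component either is undirected or satisfies an explicit bound on the ratio of the adaptation gains. The high-frequency gains are the only plant data in this bound.

Second, it is shown that the bound cannot be improved by more than a constant factor. For a large enough common ratio, there is an unweighted directed graph on which the tracking error and the adaptive gains can become infinite in finite time. This happens although every agent measures the reference directly, and it also happens without event triggering. To our knowledge, neither a convergence result on general directed graphs nor a counterexample was previously available for this strategy.

The positive result concerns mean-square convergence and does not assert boundedness. The counterexample uses a large network and a particular initial state, which includes the controller states. Its threshold constant is proved to be finite but is not computed.

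*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm on the interval under discussion. For a square matrix $X$, $\lambda_1(X)$ is the least real part of its eigenvalues. The symbol $\mathrm{col}$ stacks vectors, $\mathbf i$ is the imaginary unit, and $\Gamma$ is the gamma function. Derivatives at triggering instants are one-sided.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

The agents $i=1,\dots,N$ and the exosystem are

$$
\dot z_i=A_{1i}z_i+A_{2i}y_i+E_{0i}v,\qquad
\dot y_i=A_{3i}z_i+A_{4i}y_i+E_{1i}v+b_iu_i, \tag{1}
$$

$$
\dot v=Sv,\qquad y_0=Fv. \tag{2}
$$

Here $u_i,y_i\in\mathbb R$ and $b_i>0$. All coefficients are constant and unknown to the controller. The tracking errors are $e_i=y_i-y_0$, and $e=\mathrm{col}(e_1,\dots,e_N)$.

The directed graph $\bar{\mathcal G}$ has nodes $0,\dots,N$, with node $0$ the exosystem. Its weights satisfy $a_{ij}>0$ if agent $i$ receives from node $j\ne i$, and $a_{ij}=0$ otherwise. It is *unweighted* if all $a_{ij}\in\{0,1\}$, as in [4]. The subgraph on the agents is $\mathcal G$. Agent $i$ measures

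$$
w_i=\sum_{j=0}^Na_{ij}(y_i-y_j)=(He)_i ,
$$

which defines the grounded Laplacian $H$.

The control law of [4] is, for $t\in[t^i_\ell,t^i_{\ell+1})$,

$$
\begin{aligned}
u_i(t)&=(\psi_i^{\mathrm T}\eta_i-K_iw_i)(t^i_\ell), &\dot\eta_i&=M\eta_i+Qu_i,\\
\dot\psi_i&=-\gamma_iw_i\eta_i, &\dot K_i&=\delta_iw_i^2,
\end{aligned} \tag{3}
$$

where $M$ is Hurwitz and $(M,Q)$ is controllable. Put $\phi_i=\mathrm{col}(K_iw_i,\psi_i^{\mathrm T}\eta_i)$ and $\zeta_i(t)=\phi_i(t^i_\ell)-\phi_i(t)$. The triggering mechanism is

$$
\begin{gathered}
f_i=|\zeta_i|^2-\kappa_iw_i^2-\beta_i,\qquad \dot h_i=-\alpha_ih_i-f_i,\\
t^i_0=0,\qquad t^i_{\ell+1}=\inf\{t>t^i_\ell:\ f_i\ge h_i\}.
\end{gathered} \tag{4}
$$

The parameters $\gamma_i,\delta_i,\kappa_i,\beta_i,\alpha_i$ are positive. The restriction $\kappa_i<1$ of [4] will play no role. The *gain ratio* of agent $i$ is

$$
\rho_i=\frac{|Q|}{b_i}\sqrt{\frac{\gamma_i}{\delta_i}} .
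$$

**Definition 1.** The strategy (3)–(4) *regulates in mean square* if, for every initial condition with $K_i(0)>0$ and $h_i(0)>0$,

1. the solution exists on $[0,\infty)$ and has finitely many events in each bounded interval; and
2. $t^{-1}\int_0^t|e|^2\to0$ as $t\to\infty$.

The problem is to find out on which graphs, and for which gains, this property holds. We make the following assumptions.

**Assumption 1.** $S$ is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis.

**Assumption 2.** Every $A_{1i}$ is Hurwitz.

**Assumption 3.** Every agent can be reached from node $0$ along a directed path.

**Remark 1.** These are the assumptions of [4], except that $\mathcal G$ may be directed. For undirected $\mathcal G$, the Lyapunov inequality of [4] gives $\dot V\le N\max_i\beta_i$, with $V$ quadratic in the gains $K_i$. Both properties in Definition 1 follow from it. Boundedness of all signals is also asserted in [4]. That assertion does not follow from the inequality alone, which has no negative term in the adaptive parameters, and we neither use nor extend it. The counterexample below already violates property 1.

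### 2.2. Preliminaries

A matrix $X$ with nonpositive off-diagonal entries is a *nonsingular M-matrix* if $\lambda_1(X)>0$. Its principal submatrices are then nonsingular M-matrices as well. Moreover, there are a positive vector $\xi$ with $X\xi$ positive and a positive diagonal matrix $D$ with $DX+X^{\mathrm T}D$ positive definite [11, Chapter 6]. Under Assumption 3, $H$ is a nonsingular M-matrix; see, e.g., [8].

Define

$$
k_i=b_iK_i,\quad d_i=b_i\delta_i,\quad g_i=\gamma_i/b_i,\quad \varphi_i=b_i\eta_i,\quad \chi_i=\varphi_i-Qe_i,
$$

so that $g_i|Q|^2=d_i\rho_i^2$. The closed loop becomes

$$
\dot e_i=-k_iw_i+\psi_i^{\mathrm T}\varphi_i+\Delta_i,\qquad \dot k_i=d_iw_i^2,\qquad \dot\psi_i=-g_iw_i\varphi_i, \tag{5}
$$

$$
\dot z_i=A_{1i}z_i+A_{2i}e_i+(A_{2i}F+E_{0i})v,\qquad \dot\chi_i=M\chi_i+MQe_i-Q\Lambda_i, \tag{6}
$$

where $\Lambda_i=A_{3i}z_i+A_{4i}e_i+(A_{4i}F+E_{1i}-FS)v$ and $\Delta_i=\Lambda_i+b_i[-1\ \ 1]\zeta_i$. System (6) is an exponentially stable linear system driven by $e_i$ and the bounded signal $v$.

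Mechanism (4) enforces $f_i\le h_i$, and hence $\dot h_i\ge-(\alpha_i+1)h_i$. Therefore

$$
h_i>0,\qquad |\zeta_i|^2\le\kappa_iw_i^2+\beta_i+h_i,\qquad \dot h_i+|\zeta_i|^2\le\kappa_iw_i^2+\beta_i. \tag{7}
$$

Immediately before an event, $|\zeta_i|^2>\beta_i$. Thus events cannot accumulate while the state of (5)–(6) stays bounded, and a solution that is bounded on a finite interval can be continued beyond it.

## 3. Main Results

We first prove the sufficient condition and then construct the counterexample.

### 3.1. A sufficient condition

Fix a solution. Call a sequence of horizons $\bar t$ in its interval of existence *divergent* if

$$
m:=\int_0^{\bar t}|e|^2\to\infty\qquad\text{and}\qquad \bar t=O(m).
$$

Our aim is to exclude such sequences. In this subsection, norms, integrals and suprema are taken over $[0,\bar t]$, and $O(\cdot)$ and $o(\cdot)$ refer to the sequence. The first lemma says that, for large signals, each agent falls short of passivity by at most $\sqrt2\rho_i$.

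**Lemma 1.** *Let Assumptions 1 and 2 hold, and consider a divergent sequence. Fix $i$ and $\xi_i>0$, and put $\hat e_i=\mathrm{sgn}(e_i)\max\{|e_i|-\xi_im^{3/5},0\}$. Then*

$$
\int\hat e_iw_i\le\sqrt2\,\rho_i\int|\hat e_i||e_i|+o(m). \tag{8}
$$

*If moreover $\|\hat e_i\|^2=o(m)$, then $\int e_iw_i\le o(m)$.*

**Proof.** We drop the index $i$, write $R=\xi m^{3/5}$, and proceed in three steps.

*Step 1: rough bounds.* By (6) and the last inequality of (7),

$$
\|w\|,\ \|\varphi\|,\ \|\dot\chi\|,\ \|\Delta\|,\ \sup|\chi|=O(m^{1/2}).
$$

Integration of the equations for $k$, $\psi$ and $e^2$ then gives

$$
\sup k,\ \sup|\psi|,\ \sup|e|=O(m),\qquad \|\dot e\|=O(m^{3/2}). \tag{9}
$$

For any constant $c>0$, (5) also yields

$$
w=\frac{cw+\psi^{\mathrm T}\varphi+\Delta-\dot e}{k+c},\qquad
\Big\|\frac{cw}{k+c}\Big\|^2=\frac1d\int\frac{c^2\dot k}{(k+c)^2}\le\frac cd. \tag{10}
$$

*Step 2: a sharper bound on $\psi$.* We shift $\psi$ by an integral of its regressor, a device used for design in [6]. Take $c=m^{9/10}$ and define

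$$
\omega(y)=\frac{R}{\max\{R,|y|\}},\qquad
\varpi=\frac g{k+c}\int_0^{e}\omega(y)(Qy+\chi)\,dy,\qquad \vartheta=\psi-\varpi .
$$

The integral has norm at most $(|Q|R+|\chi|)|e|$, so $\sup|\varpi|=O(m^{7/10})$. Write $\omega=\omega(e)$, split $\dot\psi=-g(1-\omega)\varphi w-g\omega\varphi w$, and substitute (10) in the second term. The terms containing $\dot e$ cancel in $\dot\vartheta$, leaving

$$
\dot\vartheta=-\frac{g\omega}{k+c}\varphi\varphi^{\mathrm T}\vartheta-g(1-\omega)\varphi w
-\frac{g\omega\varphi(cw+\Delta+\varphi^{\mathrm T}\varpi)+g\dot\chi\int_0^e\omega(y)dy-\dot k\varpi}{k+c}.
$$

The first term cannot increase $|\vartheta|$. By Step 1, the last term has $L^1$ norm

$$
O\big(\sqrt{mc}+m/c+m^{7/10}m/c\big)=O(m^{19/20}).
$$

Where $\hat e\ne0$, we have $|\varphi|\le(|Q|+O(m^{-1/10}))|e|$ and $(1-\omega)|e|=|\hat e|$. Elsewhere $\omega=1$. Since $\int_0^tw^2\le k(t)/d$, the Cauchy–Schwarz inequality gives

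$$
|\psi(t)|\le g|Q|\,\|\hat e\|\sqrt{k(t)/d}+O(m^{19/20}),\qquad 0\le t\le\bar t. \tag{11}
$$

*Step 3: the dissipation inequalities.* Let $\tilde e$ be either $e$ or $\hat e$. In both cases $\tilde e\dot e=\frac{d}{dt}(\tilde e^2/2)$. Multiply (10) by $\tilde e$ and integrate the term containing $\dot e$ by parts. Since $1/(k+c)$ is nonincreasing, we obtain for every $c>0$

$$
\int\tilde ew\le\|\tilde e\|\sqrt{c/d}+\int\frac{|\psi||\varphi||\tilde e|}{k+c}+\frac{\|\tilde e\|\|\Delta\|+e(0)^2}{c}. \tag{12}
$$

Take $\tilde e=\hat e$ and $c=\frac12d\rho^2\|\hat e\|^2+m^{24/25}$. The first term on the right is at most $\rho\|\hat e\|^2/\sqrt2+o(m)$. From (11) and $k+c\ge2\sqrt{kc}$,

$$
\frac{|Q||\psi|}{k+c}\le\frac{d\rho^2\|\hat e\|}{2\sqrt{dc}}+o(1)\le\frac\rho{\sqrt2}+o(1).
$$

Hence the second term is at most $(\rho/\sqrt2)\int|\hat e||e|+o(m)$. The third is $o(m)$. Since $\|\hat e\|^2\le\int|\hat e||e|$, this proves (8).

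If $\|\hat e\|^2=o(m)$, then $\sup|\psi|=o(m)$ by (11). Taking $\tilde e=e$ and $c=(m(1+\sup|\psi|))^{1/2}$ makes every term on the right of (12) $o(m)$. ∎

For a strongly connected component $\mathcal C$ of $\mathcal G$, let $H_{\mathcal C}$ be the corresponding principal submatrix of $H$.

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that every strongly connected component $\mathcal C$ satisfies at least one of the following conditions:*

*(a) $H_{\mathcal C}$ is symmetric;*

*(b) $H_{\mathcal C}-\sqrt2\,\mathrm{diag}\{\rho_i:i\in\mathcal C\}$ is a nonsingular M-matrix.*

*Then the strategy (3)–(4) regulates in mean square. In particular, it does so whenever*

$$
\sqrt2\,\max_i\rho_i<\lambda_1(H). \tag{13}
$$

**Proof.** Suppose that a divergent sequence exists. We show that $\|e_{\mathcal C}\|^2=o(m)$ for each component, taking upstream components first. By induction,

$$
w_{\mathcal C}=H_{\mathcal C}e_{\mathcal C}-\varrho,\qquad\|\varrho\|=o(m^{1/2}),
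$$

where $\varrho$ collects the errors received from other components.

In case (a), the Lyapunov computation of [4] applies:

$$
\frac d{dt}\Big[\frac12e_{\mathcal C}^{\mathrm T}H_{\mathcal C}e_{\mathcal C}+\sum_{i\in\mathcal C}\Big(\frac{k_i^2}{2d_i}+\frac{|\psi_i|^2}{2g_i}\Big)\Big]
=w_{\mathcal C}^{\mathrm T}\Delta_{\mathcal C}+\varrho^{\mathrm T}\dot e_{\mathcal C}.
$$

By (9), the right-hand side has integral $o(m^2)$. Thus $k_i(\bar t)=o(m)$, that is, $\|w_i\|^2=o(m)$ for $i\in\mathcal C$. The claim follows because $H_{\mathcal C}$ is invertible.

In case (b), call the M-matrix $\tilde H$, choose a positive $\xi$ with $\tilde H\xi$ positive, and apply Lemma 1 with these $\xi_i$. Put $\check e=\mathrm{col}(|\hat e_i|)_{i\in\mathcal C}$ and $\bar e=\check e+m^{3/5}\xi$. Then $|e_j|\le\bar e_j$, with equality where $\hat e_j\neq0$. The sign pattern of $H_{\mathcal C}$ gives

$$
\hat e_i(H_{\mathcal C}e_{\mathcal C})_i-\sqrt2\rho_i|\hat e_i||e_i|\ \ge\ \check e_i(\tilde H\bar e)_i\ \ge\ \check e_i(\tilde H\check e)_i .
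$$

By (8), $\int\check e_i(\tilde H\check e)_i\le o(m)$. Summing with the diagonal weights of Section 2.2 yields $\|\check e\|^2=o(m)$. The second part of Lemma 1 now gives $\int e_i(H_{\mathcal C}e_{\mathcal C})_i\le o(m)$. Another weighted sum proves the claim.

Adding over the components gives $m=o(m)$, so no divergent sequence exists.

If the maximal interval of existence were finite, $\int|e|^2$ would therefore be finite on it. The estimates in Step 1 of Lemma 1 would bound the state, and the solution could be continued. This proves property 1 of Definition 1. A failure of property 2 would itself provide a divergent sequence. Finally, (13) implies (b) for every component. ∎

**Remark 2.** Condition (a) covers, for arbitrary gains, all acyclic graphs and all cascades of undirected graphs. Condition (b) does not involve the zero dynamics, the open-loop poles, the exosystem or the triggering parameters.

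### 3.2. Finite-time escape

Let $\bar{\mathcal G}(n,L)$ be the unweighted graph with $L\ge3$ layers of $n$ agents each, indexed by $j\in\mathbb Z/L\mathbb Z$. Every agent in layer $j$ receives from node $0$ and from all agents in layer $j-1$. Then $H$ is the identity plus a Laplacian, so $\lambda_1(H)=1$.

We look for a wave that travels around this ring while growing in amplitude and speed. On a long ring, its profile is approximately governed by

$$
x'=p,\qquad \varepsilon p'=x-x^3-Zp,\qquad Z'=2p^2-s, \tag{14}
$$

where $'=d/dr$. This is a Nosé–Hoover oscillator [12] with a double-well potential. Its solutions are global, since $2\varepsilon p^2+Z^2+(x^2-1)^2$ has derivative $-2sZ$. We use the initial values and parameter ranges

$$
\begin{gathered}
(x,p,Z)(0)=(a,\,Z_0/\sqrt{2\varepsilon},\,0),\\
|a|\le10^{-3},\qquad \tfrac49\le s\le\tfrac47,\qquad 10^{-5}\le\varepsilon\le2\cdot10^{-4}.
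\end{gathered} \tag{15}
$$

Put $\sigma=2/s$, $x_a=a+\pi\sqrt{\varepsilon/8}$ and $C_a=x_a^{-2}-1$. Then $3.5\le\sigma\le4.5$, $0<x_a<1/50$ and $3500<C_a<160000$.

**Lemma 2.** *For the solution of (14)–(15), the following statements hold for large $Z_0$, uniformly in $a,s,\varepsilon$.*

*(i) $Z$ has a first positive zero $Y$. It is simple, and $Y=(1+o(1))Z_0/s$.*

*(ii) There are positive continuous functions $c_1,c_2$ of $(s,\varepsilon)$ such that*

$$
Z_0^\sigma(1-x(Y))=\frac{c_1C_a}{\Gamma((1-\sigma)/2)}+o(1),\qquad
Z_0^\sigma p(Y)=-\frac{c_2C_a}{\Gamma(-\sigma/2)}+o(1). \tag{16}
$$

*(iii) The mean of $x^2$ over $[0,Y]$ lies in $[0.015,0.25]$.*

*(iv) $p'\ne0$ at every point of $[0,Y]$ where $1/20\le|x|\le1/2$.*

**Proof.** It suffices to consider sequences $Z_0\to\infty$ along which $a,s,\varepsilon$ converge. There are three steps.

*Step 1: the initial layer.* In the variables $(x,p/Z_0,Z/Z_0)$ and the time $Z_0r$, system (14) tends to $x'=p$, $\varepsilon p'=-Zp$, $Z'=2p^2$. The limiting solution has $\sqrt{2\varepsilon}\,p=\cos\Theta$ and $Z=\sin\Theta$, where $\Theta=\sqrt{2/\varepsilon}\,(x-a)$ increases to $\pi/2$. Hence there are $r_0\to0$ such that $p,Z>0$ on $(0,r_0]$ and

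$$
x(r_0)=x_a+o(1),\qquad p(r_0)=o(Z_0),\qquad Z(r_0)=(1+o(1))Z_0 .
$$

As long as $0<x<1$ and $Z\ge Z_0/2$ on $[r_0,2]$, we have

$$
0<p\le p(r_0)\exp\big(-Z_0(r-r_0)/(2\varepsilon)\big)+2/Z_0 .
$$

Thus $\int p=o(1)$ and $\int p^2=o(Z_0)$. Consequently $x=x_a+o(1)$ and $Z=(1+o(1))Z_0$ on all of $[r_0,2]$. Variation of constants then shows that $W:=Zp/(x-x^3)$ equals $1+o(1)$ on $[1,2]$.

*Step 2: the slow passage.* While $0<x<1$ and $Z>0$,

$$
W'=\frac Z\varepsilon(1-W)+\frac{Z'W-(1-3x^2)W^2}{Z},\qquad
\big(\ln(x^{-2}-1)\big)'=-\frac{2W}Z. \tag{17}
$$

If $1/2\le W\le2$, then $0<p\le2/Z$ and $Z'=-s+O(Z^{-2})$. So there is a constant $Z_1$ such that

$$
1/2\le W\le2,\qquad 0<x<1,\qquad Z'\le-s/2
$$

persist from $r=1$ until the time $r_1$ at which $Z=Z_1$. On $[1,r_1]$ we have $Z=s(r_1-r)+O(1)$, and (17) gives

$$
\Big(\ln(x^{-2}-1)-\sigma\ln Z-\frac{2\varepsilon W}{Z^2}\Big)'=O(Z^{-3}).
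$$

Integration from $r=1$ yields

$$
x^{-2}-1=C_a(Z/Z_0)^\sigma\exp\big(O(Z^{-2})+o(1)\big). \tag{18}
$$

While $x\le1/2$, (17) also gives $W'\le Z(1-W)/\varepsilon-s/(4Z)$. Therefore

$$
W(2)-1\le\exp(-Z_0/(2\varepsilon))-cZ_0^{-2}<0
$$

for some constant $c>0$, and $W<1$ persists until $x$ exceeds $1/2$. On this stretch, $\varepsilon p'=(x-x^3)(1-W)>0$. Since $x$ increases on $[0,r_1]$ and $|x|<1/20$ on $[0,2]$, statement (iv) holds on $[0,r_1]$.

*Step 3: the turning point.* By (18), $1-x$ and $p$ are $O(Z_0^{-\sigma})$ at $r_1$. By Gronwall's inequality, they remain so on intervals of bounded length. Hence $Z'=-s+o(1)$ there, and $Y=r_1+Z_1/s+o(1)$. This proves (i) and completes (iv).

By (18), the mean of $x^2$ equals $\int_0^1(1+C_ay^\sigma)^{-1}dy+o(1)$. The integral lies between $\frac12C_a^{-1/\sigma}>0.016$ and $\frac\sigma{\sigma-1}C_a^{-1/\sigma}<0.23$. This proves (iii).

The functions $\Phi(r)=Z_0^\sigma(1-x(Y+r))$ and their derivatives are bounded on compact subsets of $(-\infty,0]$. They satisfy $\varepsilon\Phi''+Z\Phi'+x(1+x)\Phi=0$, where $Z(Y+r)\to-sr$ and $x(Y+r)\to1$. They are therefore locally precompact in $C^1$, and by (18) every limit satisfies

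$$
\varepsilon\Phi''-sr\Phi'+2\Phi=0,\qquad \Phi(r)\sim\tfrac12C_a|sr|^\sigma\quad(r\to-\infty).
$$

In the variable $y=-r\sqrt{s/(2\varepsilon)}$, this is Hermite's equation $\Phi_{yy}-2y\Phi_y+2\sigma\Phi=0$. Its solutions of polynomial growth as $y\to+\infty$ are the multiples of the Hermite function $\mathsf H_\sigma$, for which [13, Chapter 10]

$$
\mathsf H_\sigma(y)\sim(2y)^\sigma,\qquad
\mathsf H_\sigma(0)=\frac{2^\sigma\sqrt\pi}{\Gamma((1-\sigma)/2)},\qquad
\mathsf H_\sigma'(0)=-\frac{2^{\sigma+1}\sqrt\pi}{\Gamma(-\sigma/2)} .
$$

The limit is thus $\frac12C_a(s\varepsilon/2)^{\sigma/2}\mathsf H_\sigma(y)$, and (ii) follows. ∎

Now suppose that the agents on $\bar{\mathcal G}(n,L)$ have common values of $d_i$ and $\rho_i$. Keep only the quadratic terms of (5), set $\chi_i=0$ and $\theta_i=Q^{\mathrm T}\psi_i$, and let the agents in each layer have the same state. The result is

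$$
\begin{gathered}
\dot e_j=-k_jw_j+\theta_je_j,\qquad \dot k_j=dw_j^2,\qquad \dot\theta_j=-d\rho^2e_jw_j,\\
w_j=(n+1)e_j-ne_{j-1}.
\end{gathered} \tag{19}
$$

For $t<T$, put $\tau=-\ln(T-t)$.

**Lemma 3.** *There is an absolute constant $\rho_*$ such that, for each $\rho\ge\rho_*$, there are $n,L$ with $nL=O(\rho^3)$ and the following property. For every $d>0$, system (19) has a solution equal to $\mathrm e^\tau$ times a periodic function of $\tau$. Along it, for all $j$ and $t<T$,*

$$
k_j>0,\qquad \frac d{dt}\,\mathrm{col}(k_jw_j,\theta_je_j)\ne0 .
$$

**Proof.** We compare the lattice with its continuum limit by a Fourier multiplier, in the spirit of [14]. Let $P_0$ be a large constant, fixed in Step 1, and set

$$
n=\lceil2000\rho^2\rceil,\qquad \mu=\rho/n,\qquad L=\lceil2P_0/\mu\rceil .
$$

Then $nL=O(\rho^3)$. As $\rho\to\infty$, we have $\mu\to0$ and $\mu L/2\to P_0$.

Let $\mathbf a=(a,s,Z_0,\varepsilon)$ range over the box $\Xi$ given by (15) and $P_0/10\le Z_0\le P_0$. Define

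$$
\begin{gathered}
\bar\mu=\mu/(2\varepsilon),\qquad \nu=\bar\mu s,\qquad q=2\varepsilon n/\rho^2,\\
\tilde p=p-\bar\mu qx,\qquad U=x^2+V,\qquad G=\big[(s+q-U)x-Z\tilde p\big]/\varepsilon .
\end{gathered}
$$

For a forcing term $\varsigma\in L^2(I)$, where $I=[-3P_0,3P_0]$, consider

$$
\begin{aligned}
x'&=p-\tfrac\mu2G, & p'&=G+\varsigma,\\
Z'&=2\tilde p^2-s-\nu Z, & V'&=\bar\mu\,(2\varepsilon xG-sU-2qx^2),
\end{aligned} \tag{20}
$$

with the initial values (15) and $V(0)=s+q-1$. The rest of the proof has four steps.

*Step 1: sign conditions in the limit.* For $\rho=\infty$ and $\varsigma=0$, we have $q=4000\varepsilon$, $V$ is constant, and (20) reduces to (14). System (14) is invariant under $(r,x,p,Z)\mapsto(-r,-x,p,-Z)$. Lemma 2, applied to $a$ and to $-a$, therefore describes the solution in both directions. For large $P_0$, the zeros $r_-<0<r_+$ of $Z$ adjacent to $0$ are simple and interior to $I$. Define the defects

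$$
\begin{aligned}
D_1&=x(r_+)+x(r_-), & D_2&=-p(r_+)-p(r_-),\\
D_3&=r_+-r_--\mu L/2, & D_4&=\int_{r_-}^{r_+}(sU+2qx^2+2\varepsilon p^2)\,dr,
\end{aligned}
$$

where $\mu L/2$ means $P_0$ in the limit. We claim that, for large $P_0$, each $D_l$ is negative on the face of $\Xi$ where the $l$th coordinate is least, and positive on the opposite face.

For $D_1$, this follows from (16), because $C_a$ is strictly decreasing in $a$ and $\Gamma((1-\sigma)/2)>0$. For $D_2$, it follows from (16) and $\Gamma(-2.25)<0<\Gamma(-1.75)$. For $D_3$, it follows from $r_+-r_-=(\sigma+o(1))Z_0$.

For $D_4$, note that $Z(r_\pm)=0$ gives $\int2p^2=s(r_+-r_-)$. Writing $\langle x^2\rangle$ for the mean over $[r_-,r_+]$, we get

$$
\frac{D_4}{s(r_+-r_-)}=s+q-1+\varepsilon+(1+2q/s)\langle x^2\rangle. \tag{21}
$$

On the two faces, $q=0.04$ and $q=0.8$. By Lemma 2(iii), the value of (21) is below $-0.09$ on the first and above $0.2$ on the second. This proves the claim, and we now fix $P_0$.

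*Step 2: a fixed point.* Let $\mathbb B$ be a small closed ball about $0$ in $L^2(I)$, of fixed radius. By Gronwall's inequality, for $\varsigma\in\mathbb B$ and large $\rho$ the solution of (20) is uniformly close to that of Step 1, and $Z$ is close in $C^1$. The zeros $r_\pm$ and the defects thus continue to continuous functions of $(\mathbf a,\varsigma)$, and the sign conditions persist. Moreover, $G$ and $G'$ are uniformly bounded in $L^2(I)$.

Put $P=r_+-r_-$ and expand $G=\sum\hat G_\omega\mathrm e^{\mathbf i\omega r}$ on $[r_-,r_+]$, with $\omega\in(\pi/P)(2\mathbb Z+1)$. Integration by parts gives $\hat G_\omega=O(1/|\omega|)$. Define

$$
\mathsf m(y)=\frac{\mathbf iy(\mathrm e^{\mathbf iy}-1)}{2(\mathrm e^{\mathbf iy}-1-\mathbf iy)},\qquad
\mathcal T(\mathbf a,\varsigma)=\mathbf 1_{[r_-,r_+]}\sum_\omega(\mathsf m(\mu\omega)-1)\hat G_\omega\mathrm e^{\mathbf i\omega r}.
$$

The function $\mathcal T(\mathbf a,\varsigma)$ is real. The denominator of $\mathsf m$ has no real zero except $0$, and $|\mathsf m(y)-1|=O(\min\{1,|y|\})$. Hence

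$$
\sum_\omega|\mathsf m(\mu\omega)-1|^2\,\omega^{-2}=O(\mu). \tag{22}
$$

It follows that $\|\mathcal T\|=O(\sqrt\mu)$, so $\mathcal T$ maps into $\mathbb B$ for large $\rho$. Its series converges in $L^2$ uniformly in $(\mathbf a,\varsigma)$. Thus $\mathcal T$ is continuous and has relatively compact range.

Let $\Pi$ be the coordinatewise projection onto $\Xi$. By Schauder's theorem, the map

$$
(\mathbf a,\varsigma)\mapsto\big(\Pi(\mathbf a-\mathrm{col}(D_1,\dots,D_4)),\ \mathcal T(\mathbf a,\varsigma)\big)
$$

has a fixed point in $\Xi\times\mathbb B$. The sign conditions exclude the boundary of $\Xi$. At the fixed point, therefore, $D_1=\dots=D_4=0$ and $\varsigma=\mathcal T(\mathbf a,\varsigma)$.

*Step 3: the exact wave.* Since $D_1=D_2=0$, the functions $x$ and $p$ extend to absolutely continuous $P$-antiperiodic functions. The first two equations of (20) give

$$
\mathbf i\omega\hat p_\omega=\mathsf m(\mu\omega)\hat G_\omega,\qquad
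\mathbf i\omega\hat x_\omega=\hat p_\omega-\tfrac\mu2\hat G_\omega .
$$

By the definition of $\mathsf m$, these imply $\mu\hat p_\omega=(\mathrm e^{\mathbf i\mu\omega}-1)\hat x_\omega$. In other words,

$$
p(r)=\big(x(r+\mu)-x(r)\big)/\mu .
$$

Over $[r_-,r_+]$, this yields $\int xp=-\frac\mu2\int p^2$, and hence $\int xG=-\int p^2$. Consequently $V(r_+)-V(r_-)=-\bar\mu D_4=0$. So $Z$ and $V$ extend $P$-periodically. Since $D_3=0$, all four functions have period $2P=\mu L$. On the whole line, (20) now reads

$$
x'+\nu x=(1+\bar\mu Z)\tilde p+\bar\mu Ux,\qquad Z'+\nu Z=2\tilde p^2-s,\qquad U'+\nu U=2x\tilde p. \tag{23}
$$

With $r=\tau/\nu-j\mu$ and $A_0=(2/(d\rho^3s\nu))^{1/2}$, set

$$
e_j=\mathrm e^\tau A_0\,x(r),\qquad k_j=\mathrm e^\tau\,\frac{1+\bar\mu Z(r)}{\nu\rho},\qquad \theta_j=\mathrm e^\tau\,\frac{U(r)}s .
$$

Since $n\mu=\rho$ and $\bar\mu q=1/\rho$, we have $w_j=-\mathrm e^\tau A_0\rho\,\tilde p(r)$. Substitution shows that (23) is exactly (19). Also, $k_j>0$ for large $\rho$, because $Z$ is uniformly bounded.

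*Step 4: the nonvanishing derivative.* The derivatives of $k_jw_j$ and $\theta_je_j$ are nonzero multiples of

$$
(\partial_r+2\nu)\big((1+\bar\mu Z)\tilde p\big)\qquad\text{and}\qquad(\partial_r+2\nu)(Ux).
$$

Suppose that these have a common zero for a sequence $\rho\to\infty$. By antiperiodicity, we may take it in $[r_-,r_+]$. Along a subsequence, the profiles converge uniformly to a solution from Step 1 with $D_4=0$.

By Step 3, $G$ is absolutely continuous and antiperiodic, so $\sum\omega^2|\hat G_\omega|^2$ is bounded. Then (22) and the Cauchy–Schwarz inequality give $\sup|p'-G|\to0$. Thus the derivatives converge too, and the limit has a point at which

$$
p'=0,\qquad(3x^2+s+q-1)\,p=0 .
$$

If $p=0$ there, then $x-x^3=0$, and uniqueness for (14) gives $p\equiv0$. This contradicts (15). Hence $3x^2=1-s-q\le5/9$. By (21) and Lemma 2(iii), $1-s-q\ge\langle x^2\rangle\ge0.015$. So $1/20<|x|<1/2$, which contradicts Lemma 2(iv). ∎

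It remains to restore the linear terms and the triggering mechanism.

**Theorem 2.** *Let $\rho\ge\rho_*$, and let the graph be $\bar{\mathcal G}(n,L)$ with $n,L$ from Lemma 3. Let Assumptions 1 and 2 hold, and suppose that the agents have common values $b,\gamma,\delta$ with $|Q|\sqrt{\gamma/\delta}/b=\rho$. All other data in (1)–(4), as well as $v(0)$ and $h_i(0)>0$, are arbitrary.*

*Then, for every sufficiently small $T>0$, there are initial values of $z_i,y_i,\eta_i,\psi_i$ and $K_i>0$ such that the solution exists on $[0,T)$ and satisfies*

$$
\frac{c^{-1}}{T-t}\le|e(t)|\le\frac c{T-t},\qquad \frac{c^{-1}}{T-t}\le K_i(t)\le\frac c{T-t} \tag{24}
$$

*for some $c>0$ and all $i$. Every agent triggers infinitely often in $[0,T)$.*

**Proof.** We use a topological shooting argument of the kind familiar from blow-up constructions for parabolic equations [15]. It requires continuous dependence on the initial state, which an event-triggered system need not have. This is established in the second of three steps.

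*Step 1: rescaling.* With $\mathbf x=\mathrm{col}(e,k,\psi,z,\chi)$, system (5)–(6) has the form

$$
\dot{\mathbf x}=\mathcal F(\mathbf x)+\mathcal L(\mathbf x,v,\zeta),
$$

where $\mathcal F$ is homogeneous quadratic and $\mathcal L$ is linear. Each $\phi_i$ is a homogeneous quadratic function of $\mathbf x$.

Give each agent in layer $j$ the state $(e_j,k_j,Q\theta_j/|Q|^2,0,0)$ from Lemma 3. This is a solution $\mathrm e^\tau\mathbf y_*(\tau)$ of $\dot{\mathbf x}=\mathcal F(\mathbf x)$, with $\mathbf y_*$ periodic and independent of $T$. Moreover,

$$
\mathbf v_i(\tau):=\frac{\partial\phi_i}{\partial\mathbf x}(\mathbf y_*)\,\mathcal F(\mathbf y_*)\ne0\qquad\text{for all }i,\tau .
$$

The variable $\mathbf y=\mathrm e^{-\tau}\mathbf x$ satisfies

$$
d\mathbf y/d\tau=-\mathbf y+\mathcal F(\mathbf y)+\mathrm e^{-2\tau}\mathcal L(\mathbf x,v,\zeta),\qquad\tau\ge\tau_0:=-\ln T .
$$

By Floquet's theorem, a real invertible periodic matrix $\mathsf P(\tau)$ transforms the linearization of $-\mathbf y+\mathcal F(\mathbf y)$ along $\mathbf y_*$ into a constant matrix $\mathsf B$. Choose $\lambda\in(0,1)$ such that $\mathsf B+\lambda I$ has no eigenvalue on the imaginary axis, and write

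$$
\mathbf y=\mathbf y_*+\mathrm e^{-\lambda\tau}\mathsf P(\tau)\mathbf z .
$$

Split $\mathbf z=(\mathbf z_s,\mathbf z_u)$ along the stable and unstable subspaces of $\mathsf B+\lambda I$. Choose coordinates in which the symmetric parts of the two blocks are negative definite and positive definite, respectively. Call the region $|\mathbf z_s|,|\mathbf z_u|\le2$ the *tube*.

As long as a solution has stayed in the tube, $\mathbf x=O(\mathrm e^\tau)$. Then (7) gives $h_i=O(\mathrm e^\tau)$ and $\zeta_i=O(\mathrm e^\tau)$. Consequently, uniformly as $\tau_0\to\infty$,

$$
d\mathbf z/d\tau=(\mathsf B+\lambda I)\mathbf z+O\big(\mathrm e^{-\lambda\tau}+\mathrm e^{-(1-\lambda)\tau}\big), \tag{25}
$$

$$
\dot\phi_i=\mathrm e^{3\tau}(\mathbf v_i(\tau)+o(1)),\qquad\dot w_i=O(\mathrm e^{2\tau}). \tag{26}
$$

For large $\tau_0$, all $K_i$ are positive in the tube.

*Step 2: continuous dependence.* Call a trajectory *relaxed* if it satisfies the differential equations with locally finite update times, has $f_i\le h_i$ throughout, and has $f_i=h_i$ immediately before each update of agent $i$ after the initial one. Estimates (7), (25) and (26) hold for relaxed trajectories in the tube. We show that such trajectories obey (4).

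Let $c_0=\min_{i,\tau}|\mathbf v_i(\tau)|>0$. Choose $\bar\tau>0$ such that each $\mathbf v_i$ varies by at most $c_0/4$ on intervals of length $\bar\tau$. Let $\tau_\ell$ be an update time of agent $i$. For large $\tau_0$, (26) places $\mathrm e^{-3\tau}\dot\phi_i$ in the ball of radius $c_0/3$ about $\mathbf v_i(\tau_\ell)$ during $[\tau_\ell,\tau_\ell+\bar\tau]$. On that interval, until the next update,

$$
-\zeta_i=\tfrac12(\mathrm e^{2\tau}-\mathrm e^{2\tau_\ell})\,\bar{\mathbf v},
$$

with $\bar{\mathbf v}$ in the same ball. Since $\zeta_i=O(\mathrm e^\tau)$, the next update occurs before $\tau_\ell+\bar\tau$, unless the trajectory first leaves the tube.

Any two vectors in this ball form an angle less than $\pi/3$. Hence $\zeta_i^{\mathrm T}\dot\zeta_i\ge c_0\mathrm e^{3\tau}|\zeta_i|/3$. At a time when $f_i=h_i$, we have $|\zeta_i|^2>\kappa_iw_i^2$, and so

$$
\frac d{dt}(f_i-h_i)=2\zeta_i^{\mathrm T}\dot\zeta_i-2\kappa_iw_i\dot w_i+(\alpha_i+1)h_i
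\ge2|\zeta_i|\Big(\frac{c_0}3\mathrm e^{3\tau}-O(\mathrm e^{2\tau})\Big)>0 .
$$

If $f_i-h_i$ vanished strictly between updates, it would become positive, which is excluded. Thus a relaxed trajectory in the tube is the unique solution of (1)–(4) with its initial state.

Now take solutions with convergent initial states. On a compact $\tau$-interval, and until they leave the tube, they are uniformly Lipschitz. The updates of each agent are uniformly separated, since $|\zeta_i|^2>\beta_i$ before each one. A subsequence therefore converges, together with its update times, to a relaxed trajectory. This must be the solution with the limiting initial state. Hence solutions depend continuously on the initial state for as long as they stay in the interior of the tube.

*Step 3: shooting.* By (25), for large $\tau_0$, the norm $|\mathbf z_s|$ strictly decreases when it equals $1$, and $|\mathbf z_u|$ strictly increases when it equals $1$. Start with $\mathbf z_s=0$ and $|\mathbf z_u|\le1$. Then $|\mathbf z_s|<1$ for as long as $|\mathbf z_u|\le1$.

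Suppose that every such solution reaches $|\mathbf z_u|=1$. By Step 2 and the strict crossing, the first hitting point depends continuously on the initial $\mathbf z_u$. This defines a retraction of the closed unit ball onto its boundary, which is impossible.

Hence some solution stays in the tube for all $\tau\ge\tau_0$, and

$$
(T-t)\,\mathbf x(t)=\mathbf y_*(\tau)+O(\mathrm e^{-\lambda\tau}).
$$

The $k$-components of $\mathbf y_*$ are positive. Its $e$-component never vanishes, since otherwise $\mathcal F(\mathbf y_*)=0$ and $\mathbf v_i=0$ at that time. This proves (24) for small $T$. By Step 2, each agent triggers in every $\tau$-interval of length $\bar\tau$. ∎

**Corollary 1.** *For every $\lambda>0$ and every $\rho\ge\rho_*\lambda$, there is a weighted directed graph satisfying Assumption 3, with $\lambda_1(H)=\lambda$, on which the conclusion of Theorem 2 holds for agents with common $b,\gamma,\delta$ and gain ratio $\rho$. Thus, among conditions on $\max_i\rho_i$ and $\lambda_1(H)$, condition (13) is optimal up to the absolute factor $\sqrt2\rho_*$.*

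**Proof.** Multiplying all weights by $\lambda$ is equivalent to keeping the weights and replacing $(K_i,\gamma_i,\delta_i,\kappa_i)$ by $(\lambda K_i,\lambda\gamma_i,\lambda^3\delta_i,\lambda^2\kappa_i)$. The gain ratio then becomes $\rho/\lambda$. Apply Theorem 2. ∎

**Remark 3.** In [4], the gains $b_i>0$ have no known lower bound. In that setting, a single unweighted graph defeats every tuning with common $\gamma$ and $\delta$. Take the graph for $\rho=\rho_*$ and agents with $b_i=|Q|\sqrt{\gamma/\delta}/\rho_*$. Hence undirectedness cannot simply be deleted from [4, Theorem 1], even if the designer knows the graph.

**Remark 4.** Setting $\zeta_i=0$ and omitting Step 2 proves (24) for the continuously updated controller. The escape is therefore not caused by sampling. We do not claim that the escaping initial states form an open set. However, Step 2 shows that, for any prescribed bound, $|e|$ exceeds that bound before time $T$ for all initial states in some neighborhood of the one constructed.

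## 4. An Example

Consider four agents that satisfy Assumption 2 and have $b_i\ge2$, such as those simulated in [4]. Let the exosystem satisfy Assumption 1, and apply (3)–(4) with $Q=\mathrm{col}(0,1)$. Connect the agents in the unweighted ring $1\to2\to3\to4\to1$, with only agent $1$ receiving from the exosystem. Then

$$
H=\begin{bmatrix}2&0&0&-1\\-1&1&0&0\\0&-1&1&0\\0&0&-1&1\end{bmatrix},
$$

and $\lambda_1(H)$ is the root in $(0,1)$ of $(2-\lambda)(1-\lambda)^3=1$. This root exceeds $0.18$. If $\delta_i\ge16\gamma_i$, then $\sqrt2\rho_i<0.177$, and Theorem 1 gives regulation in mean square for all triggering parameters. If the edge $4\to1$ is removed, no restriction on the gains is needed.

Next, consider integrators $\dot y_i=bu_i$ with common adaptation gains, $v\equiv0$, and gain ratio $\rho\ge\rho_*$. On the corresponding graph $\bar{\mathcal G}(n,L)$, Theorem 2 gives an escaping solution, although there is no reference motion and no disturbance. Deleting the links from one layer to the next makes $\mathcal G$ acyclic, while adding all reverse links makes it undirected. After either change, Theorem 1 shows that the same agents with the same controllers are regulated in mean square from every initial condition.

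## 5. Conclusions

The event-triggered adaptive regulator of [4] has been analyzed on directed graphs rooted at the exosystem. It regulates in mean square for all gains if every strongly connected component is undirected, and on any such rooted graph if $\sqrt2\max_i\rho_i<\lambda_1(H)$. A family of graphs with finite escape time shows that this bound is optimal up to a constant factor over weighted graphs. It remains to determine the best constant, the smallest network that admits an escape, and whether escape can occur from an open set of initial states.
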